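# Hölder error bounds for differentiable convex inclusions: Abadie conditions of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Deng characterized Lipschitz error bounds for a differentiable convex inclusion $h(x)\in C$ by the Abadie constraint qualification together with a uniform bound on multipliers. We characterize local error bounds of every order $q\ge1$, that is, with Hölder exponent $1/q$. Suppose that $h$ is continuous on a Banach space and $k\ge q$ times differentiable along lines, and that $C$ is a finite-dimensional amenable set, such as a polyhedron or a spectrahedron. Then a local error bound of order $q$ holds if and only if an Abadie condition of order $q$ holds at each nearby solution. No uniformity in the solution is required. Neither the amenability nor the smoothness can be dropped. For $C^k$ mappings on $\mathbb R^n$ and polyhedral $C$, we compute the condition from derivatives by a finite recursion. Consequently, if a finite system of $C^\infty$ convex inequalities on $\mathbb R^n$ has a local Hölder error bound, then its best exponent is $1$ or the reciprocal of an even integer. For analytic systems this exponent can be read off at any one solution. For $C^2$ semidefinite inclusions on $\mathbb R^n$ we compute the condition for $q\le2$.

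**Keywords** Weak sharp minima · Convex inclusion · Constraint qualification · Hölder error bounds · Amenable sets

**Mathematics Subject Classification** 90C25 · 90C31 · 49J52

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subset Y$ a closed convex set, and $h\colon X\to Y$ a continuous mapping. The problem

$$h(x)\in C \tag{1}$$

is a *convex inclusion* if $h$ is concave relative to the recession cone $C^\infty$ of $C$:

$$h((1-\lambda)x+\lambda z)-(1-\lambda)h(x)-\lambda h(z)\in C^\infty\qquad(x,z\in X,\ 0\le\lambda\le1). \tag{2}$$

Finite systems of convex inequalities and linear matrix inequalities are the basic examples. We assume (2) throughout and put

$$\Sigma=\{x\mid h(x)\in C\},\qquad f(x)=\operatorname{dist}(h(x)\mid C).$$

We also assume that $\Sigma\ne\emptyset$. Given a real number $q\ge1$, the inclusion has an *error bound of order $q$* on a set $U$ if, for some $\alpha>0$,

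$$\alpha\operatorname{dist}(x\mid\Sigma)^q\le f(x)\qquad\forall\,x\in U. \tag{3}$$

When $U$ is a neighborhood of $\bar x\in\Sigma$, we speak of a *local* error bound at $\bar x$.

The main theorem of Burke and Deng [6, Theorem 2] concerns $q=1$ and Gateaux differentiable $h$. Its local part says that, for Hilbert $X$, a local error bound holds at $\bar x$ exactly when there is an $\alpha>0$ such that

$$N_\Sigma(x)=h'(x)^*N_C(h(x)), \tag{4}$$

$$\alpha\mathbb B^\circ\cap h'(x)^*N_C(h(x))\subset h'(x)^*\big(\mathbb B^\circ\cap N_C(h(x))\big) \tag{5}$$

for all $x\in\Sigma$ near $\bar x$. Condition (4) is the Abadie constraint qualification (CQ). Zheng and Ng [23] obtained a characterization of this kind in Banach spaces. In finite dimensions, (5) can be omitted when $C$ is polyhedral (Li [10] and [6, Theorem 3]) or a smooth cone (Huy, Hung, Tuyen and Tuan [8]). Inequality systems in Banach spaces are treated in [15].

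When (4) fails one looks for a bound of order $q>1$. General criteria for such bounds use subgradients at infeasible points [9], or directional derivatives whose base point moves in $\Sigma$ [19]. Valid exponents are known for convex quadratic systems [21], linear matrix inequalities [20], and convex polynomial systems [4,22]. In particular, Yi, Li and Pong [22] recently obtained the order $d^{\min\{m,n\}}$ for $m$ convex polynomials of degree at most $d$ in $n$ variables. These exponents need not be the best ones for a given system. The closest characterization we know is that of Bonnans and Ioffe [2] for quadratic growth in $C^2$ convex programs with multiple solutions. It corresponds to $q=2$ and polyhedral $C$.

In this paper the local characterization of [6] is carried to all orders. Section 2 introduces the Abadie CQ of order $q$, which is (4) when $q=1$. Section 3 contains the main result, Theorem 1. If $h$ is $k\ge q$ times differentiable along lines and $C$ is amenable in the sense of [11,12], then this CQ at the solutions near $\bar x$ is equivalent to a local error bound of order $q$. No counterpart of (5) is needed. The theorem also has a version for bounded sets, and a one-point version for analytic $h$. Our contribution is the case $q>1$, where $f^{1/q}$ need not be convex and the subdifferential argument of [6] does not apply.

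In Sect. 3.1 we compute the CQ of every order for polyhedral $C$ and smooth $h$ on $\mathbb R^n$. This extends Li's theorem to all orders and gives the exact exponent of each analytic convex inequality system. Section 3.2 treats the semidefinite cone for $q\le2$. Unlike [6, Theorem 2], our theorem places a hypothesis on $C$ and does not address global bounds. Section 3.3 shows that some hypothesis on $C$ is unavoidable for $q>1$, even if a counterpart of (5) is imposed.

The notation follows [6]. The closed unit balls of a space and of its dual are $\mathbb B$ and $\mathbb B^\circ$. The tangent and normal cones of a convex set $S$ are $T_S$ and $N_S$, and $\operatorname{int}_E S$ is the interior of $S$ relative to an affine set $E$. We write $V$ for the closed affine hull of $\Sigma$ and $V_0$ for the subspace parallel to $V$. The function $f$ is convex, and so is $\langle y^*,h(\cdot)\rangle$ whenever $y^*$ is bounded above on $C$ [6, Lemma 2]. Being continuous, $f$ is locally Lipschitz, and $\Sigma$ is closed and convex.

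## 2 Weak sharp minima of order $q$

Inequality (3) says that $\Sigma$ is a set of weak sharp minima of order $q$ for $f$. Testing it against one functional, or along one direction, leads to the following cones.

**Definition 1** Let $x\in\Sigma$ and $q\ge1$. The cone $N^q(x)$ consists of those $x^*\in X^*$ for which there are $\kappa,\delta>0$ with

$$\langle x^*,z-x\rangle\le\kappa f(z)^{1/q}\qquad\forall\,z\in x+\delta\mathbb B. \tag{6}$$

The cone $T^q(x)$ consists of those $d\in X$ for which there are $t_\nu\downarrow0$ and $d_\nu\to d$ with $f(x+t_\nu d_\nu)=o(t_\nu^q)$. The dual and primal *Abadie CQs of order $q$* at $x$ are

$$\mathrm{ACQ}_q:\ \ N_\Sigma(x)=N^q(x),\qquad\qquad \mathrm{ACQ}_q^*:\ \ T_\Sigma(x)=T^q(x).$$

The constants in (6) may depend on both $x$ and $x^*$. The cone $N^q(x)$ is convex, and a diagonal argument shows that $T^q(x)$ is closed. If $h$ is $C^k$ with $k\ge q$, then $T^q(x)$ depends only on $C$ and on the Taylor polynomial of $h$ of degree $k$ at $x$. It is the zero set of Studniarski's lower directional derivative of order $q$ [18]. Meng and Yang [14] studied such cones for nonlinear programs, in particular for $q\le2$, in connection with lower-order exact penalties.

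**Lemma 1** *Let $x\in\Sigma$ and $q\ge1$.*

1. *$N^q(x)\subset N_\Sigma(x)$ and $T_\Sigma(x)\subset T^q(x)\subset N^q(x)^\circ$. Hence $\mathrm{ACQ}_q$ implies $\mathrm{ACQ}_q^*$.*
2. *If (3) holds on a neighborhood of $x$, then $\mathrm{ACQ}_q$ holds at $x$.*
3. *If $h$ is Gateaux differentiable at $x$, then $N^1(x)=h'(x)^*N_C(h(x))$ and $T^1(x)=h'(x)^{-1}T_C(h(x))$.*

*Proof* 1. The first two inclusions hold because $f$ vanishes on the convex set $\Sigma$. For the third, put $z=x+t_\nu d_\nu$ in (6), divide by $t_\nu$, and pass to the limit. The last assertion follows from $N_\Sigma(x)^\circ=T_\Sigma(x)$.

2. Every $x^*\in N_\Sigma(x)$ satisfies $\langle x^*,z-x\rangle\le\|x^*\|\operatorname{dist}(z\mid\Sigma)$ for all $z$.

3. Since $f$ is convex and locally Lipschitz, $N^1(x)$ is the cone generated by $\partial f(x)$ and $T^1(x)$ is the zero set of $f'(x;\cdot)$. By [6, Lemma 3], $\partial f(x)=h'(x)^*(\mathbb B^\circ\cap N_C(h(x)))$ and $f'(x;d)=\operatorname{dist}(h'(x)d\mid T_C(h(x)))$. □

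The CQ at a single point already controls the distance to $V$.

**Lemma 2** *Let $x_1\in\Sigma$. Suppose either that $\mathrm{ACQ}_q$ holds at $x_1$, or that $X$ is finite dimensional, $x_1\in\operatorname{int}_V\Sigma$, and $\mathrm{ACQ}_q^*$ holds at $x_1$. Then for each bounded set $U$ there is a $\kappa>0$ such that*

$$\operatorname{dist}(x\mid V)\le\kappa f(x)^{1/q}\qquad\forall\,x\in U. \tag{7}$$

*Proof* We first obtain (7) on a ball $x_1+\delta\mathbb B$.

In the first case, $V_0^\perp\subset N_\Sigma(x_1)=N^q(x_1)$. So the Banach space $V_0^\perp$ is the union of the closed, convex, symmetric sets

$$A_j=\{x^*\in V_0^\perp\mid |\langle x^*,x-x_1\rangle|\le jf(x)^{1/q}\ \ \forall\,x\in x_1+j^{-1}\mathbb B\},\qquad j=1,2,\dots$$

By Baire's theorem, some $A_j$ contains $V_0^\perp\cap\beta\mathbb B^\circ$ with $\beta>0$. Taking the supremum over this ball gives $\beta\operatorname{dist}(x\mid V)\le jf(x)^{1/q}$ on $x_1+j^{-1}\mathbb B$.

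In the second case, suppose that (7) fails on every ball about $x_1$. Then there are points $z_\nu\to x_1$ outside $V$ with $f(z_\nu)=o(\operatorname{dist}(z_\nu\mid V)^q)$. Write $z_\nu=x_1+u_\nu+w_\nu$ with $u_\nu\in V_0$ and $\|w_\nu\|=\operatorname{dist}(z_\nu\mid V)$. For large $\nu$ we have $x_1-u_\nu\in\Sigma$, and so

$$f(x_1+\tfrac12w_\nu)\le\tfrac12f(z_\nu)+\tfrac12f(x_1-u_\nu)=o(\|w_\nu\|^q).$$

A cluster point $d$ of $w_\nu/\|w_\nu\|$ therefore lies in $T^q(x_1)=T_\Sigma(x_1)=V_0$. This contradicts $\operatorname{dist}(d\mid V_0)=1$.

Now let $U$ be bounded, and choose $\lambda\in(0,1]$ with $\lambda(U-x_1)\subset\delta\mathbb B$. For $x\in U$, the local estimate at $x_1+\lambda(x-x_1)$ and the convexity of $f$ give $\lambda\operatorname{dist}(x\mid V)\le\kappa(\lambda f(x))^{1/q}$. □

## 3 Hölder error bounds for differentiable convex inclusions

It remains to estimate the distance to $\Sigma$ from points of $V$. Here we use the smoothness of $h$ and the geometry of $C$.

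**Definition 2** For an integer $k\ge1$, the continuous mapping $h$ is *$k$-smooth* if each curve $t\mapsto h(x+td)$ is $k$ times differentiable on $\mathbb R$. It is *analytic along lines* if each such curve is real analytic.

A closed convex set $C$ in a finite-dimensional space is *amenable* [12, Definition 3.1] if, for each face $F$ of $C$ and each bounded subset of $\operatorname{aff}F$, there is a $\gamma>0$ such that

$$\operatorname{dist}(y\mid F)\le\gamma\operatorname{dist}(y\mid C) \tag{8}$$

for all $y$ in that subset. Polyhedra, spectrahedra, strictly convex cones and hyperbolicity cones are amenable, and so are finite products and intersections of amenable sets [11–13]. We need (8) for only one set $F$, and in this form the hypothesis makes sense in any Banach space.

**Definition 3** The inclusion (1) is *amenable at* $\bar x\in\Sigma$ if there is a closed affine set $E\supset h(\Sigma)$ such that, with $F=C\cap E$,

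(i) $h(\hat x)\in\operatorname{int}_EF$ for some $\hat x\in\Sigma$, and

(ii) for some $\gamma>0$, (8) holds for all $y\in E$ near $h(\bar x)$.

It is *boundedly amenable* if $E$ can be chosen so that (i) holds and (8) holds on each bounded subset of $E$, with $\gamma$ depending on the subset.

We write $E_0$ for the subspace parallel to $E$. Translation by an element of $C^\infty\cap E_0$ maps $F$ into $F$, and hence maps $\operatorname{int}_EF$ into itself. The next lemma uses the minimal face, as in [5].

**Lemma 3** *If $Y$ is finite dimensional and $C$ is amenable, then (1) is boundedly amenable.*

*Proof* Let $F$ be the smallest face of $C$ containing $h(\Sigma)$, and let $E=\operatorname{aff}F$. Then $F=C\cap E$, and only (i) needs proof. The convex hull of $h(\Sigma)$ meets $\operatorname{ri}F$, since a convex subset of the relative boundary of $F$ lies in a smaller face. So some convex combination $y=\sum\lambda_jh(x_j)$ with $x_j\in\Sigma$ lies in $\operatorname{ri}F$. For $\hat x=\sum\lambda_jx_j\in\Sigma$, condition (2) gives $h(\hat x)-y\in C^\infty\cap E_0$. Hence $h(\hat x)\in\operatorname{ri}F$. □

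**Lemma 4** *Let $h$ be $k$-smooth and $1\le q\le k$. Let $E\supset h(\Sigma)$ be a closed affine set satisfying (i), and put $\Sigma_0=\{x\in\Sigma\mid h(x)\in\operatorname{int}_EF\}$.*

1. *The set $\Sigma_0$ is relatively open and dense in $\Sigma$.*
2. *If $U$ is open and $\mathrm{ACQ}_q^*$ holds on $\Sigma\cap U$, then $\Sigma_0\cap U\subset\operatorname{int}_V\Sigma$.*
3. *If $h$ is analytic along lines, then $\Sigma_0\subset\operatorname{int}_V\Sigma$.*
4. *Let $x_0\in\Sigma_0$ and $\rho>0$ satisfy $E\cap(h(x_0)+\rho\mathbb B)\subset F$. If $b\in\Sigma\setminus\Sigma_0$ and (8) holds for $y\in E$ near $h(b)$, then*
$$f(b+\lambda(b-x_0))\ge\lambda\rho/\gamma\qquad\forall\,\lambda\ge0.$$

*Proof* 1. Openness follows from the continuity of $h$. Let $z\in\Sigma$ and $0\le\lambda<1$. Then $(1-\lambda)h(\hat x)+\lambda h(z)\in\operatorname{int}_EF$, and $h((1-\lambda)\hat x+\lambda z)$ is obtained from this point by adding an element of $C^\infty\cap E_0$. Thus $[\hat x,z)\subset\Sigma_0$.

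2. Let $x\in\Sigma_0\cap U$ and $d\in\Sigma-x$. The image of the curve $t\mapsto h(x+td)-h(x)$ in $Y/E_0$ is $k$ times differentiable and vanishes on $[0,1]$. Its first $k$ derivatives at $0$ therefore vanish, and Taylor's formula gives

$$\operatorname{dist}(h(x-td)\mid E)=o(t^k)\qquad(t\downarrow0).$$

All points of $E$ near $h(x)$ belong to $C$, so $f(x-td)=o(t^k)$. Hence $-d\in T^q(x)=T_\Sigma(x)$. The closed convex cone $T_\Sigma(x)$ thus contains $\pm(\Sigma-x)$, and so equals $V_0$. It follows that no point of $\Sigma_0\cap U$ is a support point of $\Sigma$ in $V$.

By the Bishop–Phelps theorem [1], the support points of a closed convex subset of a Banach space are dense in its boundary. Since $\Sigma_0\cap U$ is relatively open in $\Sigma$, it contains no boundary point of $\Sigma$ in $V$.

3. Each point of the affine hull of $\Sigma$ belongs to $\Sigma$ or lies on a line through two distinct points of $\Sigma$. A segment of such a line is mapped into $E$, and by analyticity so is the whole line. By continuity, $h(V)\subset E$. Hence $\Sigma_0=\{x\in V\mid h(x)\in\operatorname{int}_EF\}$, which is open in $V$.

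4. Let $v$ be the derivative at $t=0$ of $t\mapsto h(b+t(b-x_0))$. This curve lies in $E$ for $-1\le t\le0$, so $v\in E_0$. By (2),

$$s^{-1}[h(b+s(x_0-b))-h(b)]-[h(x_0)-h(b)]\in C^\infty\qquad(0<s\le1).$$

Letting $s\downarrow0$ gives $h(b)-v-h(x_0)\in C^\infty\cap E_0$. Therefore

$$h(b)-v+(E_0\cap\rho\mathbb B)\subset F. \tag{9}$$

Since $h(b)\notin\operatorname{int}_EF$, there is a functional $y^*$ of norm one on $E_0$ with $\langle y^*,y-h(b)\rangle\le0$ for all $y\in F$. By (9), $\langle y^*,v\rangle\ge\rho$. Thus $\operatorname{dist}(h(b)+tv\mid F)\ge t\rho$ for $t>0$. From (8) we obtain

$$f(b+t(b-x_0))\ge t\rho/\gamma-o(t)\qquad(t\downarrow0).$$

So $f'(b;b-x_0)\ge\rho/\gamma$, and the assertion follows from the convexity of $f$. □

These lemmas give the main result.

**Theorem 1** *Let $h$ be $k$-smooth, let $1\le q\le k$, and let the inclusion (1) be amenable at $\bar x\in\Sigma$.*

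1. *The following statements are equivalent.*

   (a) *The inclusion has a local error bound of order $q$ at $\bar x$.*

   (b) *$\mathrm{ACQ}_q$ holds at every point of $\Sigma$ near $\bar x$.*

   (c) *There is a $\kappa>0$ such that, for all $x$ near $\bar x$,*
$$\operatorname{dist}(x\mid\Sigma)\le\kappa\big(f(x)+\operatorname{dist}(x\mid V)\big)\quad\text{and}\quad\operatorname{dist}(x\mid V)\le\kappa f(x)^{1/q}. \tag{10}$$

2. *If $X$ is finite dimensional, then $\mathrm{ACQ}_q$ may be replaced by $\mathrm{ACQ}_q^*$ in (b).*
3. *Suppose that (1) is boundedly amenable and $h$ is bounded on bounded sets. Then an error bound of order $q$ holds on every bounded set if and only if $\mathrm{ACQ}_q$ holds at every point of $\Sigma$.*
4. *If $h$ is analytic along lines, then (a) holds if and only if $\mathrm{ACQ}_q$ holds at some point of $\Sigma$.*

*Remark 1* By Lemma 3, both amenability hypotheses hold for every $h$ when $C$ is a finite-dimensional amenable set. For $q=1$, Part 1 contains [6, Theorem 3, Part 2] and the local characterization in [8]. Part 3 corresponds to [6, Theorem 2, Part 4], where both spaces are finite dimensional.

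*Remark 2* By (c), under the hypotheses of the theorem a local error bound of any order $q\le k$ forces one of order $1$ on $V$. In particular, if $\Sigma$ has an interior point, then all orders in $[1,k]$ are equivalent.

*Remark 3* The segment argument below goes back to Robinson [16]. A splitting into directions along and across a subspace was used for convex polynomials in [4].

*Proof* Let $U$ be the open ball of radius $4\epsilon$ about $\bar x$, and consider the following properties.

(P1) The function $f$ is Lipschitz on $U$, with constant $\ell$.

(P2) For some $\gamma$, (8) holds at all points of $E$ in an open set containing $h(U)$.

(P3) $\Sigma_0\cap U\subset\operatorname{int}_V\Sigma$.

We claim that they imply the first inequality of (10) on $\bar x+\epsilon\mathbb B$.

By Part 1 of Lemma 4, there is an $x_0\in\Sigma_0\cap U$. Choose $\rho$ as in Part 4 of that lemma. Given $z\in(V\cap U)\setminus\Sigma$, let $b$ be the last point of $\Sigma$ on the segment from $x_0$ to $z$. Then $b\in U$ and $b\notin\operatorname{int}_V\Sigma$, so $b\notin\Sigma_0$ by (P3). In particular $b\ne x_0$, and $z=b+\lambda(b-x_0)$ for some $\lambda>0$. By (P2) and Part 4 of Lemma 4,

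$$\operatorname{dist}(z\mid\Sigma)\le\lambda\|b-x_0\|\le cf(z),\qquad c=8\epsilon\gamma/\rho.$$

Thus $\operatorname{dist}(z\mid\Sigma)\le cf(z)$ for all $z\in V\cap U$. For $x\in\bar x+\epsilon\mathbb B$, choose $z\in V$ with $\|x-z\|\le2\operatorname{dist}(x\mid V)\le2\epsilon$. Then $z\in U$, and (P1) gives

$$\operatorname{dist}(x\mid\Sigma)\le\|x-z\|+cf(z)\le2(1+c\ell)\operatorname{dist}(x\mid V)+cf(x).$$

This proves the claim. Note that (P1) and (P2) hold for all small $\epsilon$. Note also that (10) implies (3) on any set on which $f$ is bounded.

1. We have just seen that (c) implies (a), and (a) implies (b) by Lemma 1. Assume (b). By Lemma 1 and Part 2 of Lemma 4, (P3) holds for small $\epsilon$. The claim gives the first inequality of (10), and Lemma 2 gives the second.

2. By Lemma 1, it suffices to deduce (c) from $\mathrm{ACQ}_q^*$ near $\bar x$. The argument for (P3) used only this condition. The second case of Lemma 2 applies at any $x_1\in\Sigma_0\cap U$.

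3. Necessity follows from Lemma 1. For sufficiency, let $\epsilon$ be arbitrary. The convex function $f$ is bounded on bounded sets, hence Lipschitz on them, so (P1) holds. Bounded amenability gives (P2), and Part 2 of Lemma 4 gives (P3). The claim and Lemma 2 yield (10) on $\bar x+\epsilon\mathbb B$.

4. If (a) holds, then $\mathrm{ACQ}_q$ holds at $\bar x$. Conversely, $\mathrm{ACQ}_q$ at any one point gives the second inequality of (10) by Lemma 2. The first follows from the claim, since (P3) holds by Part 3 of Lemma 4. □

To apply Theorem 1 in finite dimensions one must know the cone $T^q(x)$. We now compute it in two cases.

### 3.1 The Abadie CQ of order $q$ in the polyhedral case

Let $r\colon\mathbb R^n\to[0,\infty)$ be a convex $C^k$ function with $r(0)=0$. For $1\le j\le k$ put

$$M_j(r)=\{d\mid r(td)=o(t^j)\text{ as }t\downarrow0\}=\{d\mid D^lr(0)[d,\dots,d]=0\text{ for }2\le l\le j\}.$$

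The first description and convexity show that $M_j(r)$ is closed under addition. The second shows that it is closed under real multiples. So $\mathbb R^n=M_1(r)\supset\dots\supset M_k(r)$ are subspaces. Since $r\ge0$, we have $M_j(r)=M_{j-1}(r)$ for odd $j\ge3$.

The next lemma is a version, for finite smoothness, of Schulz's normal form for convex functions of finite type [17]. Its proof uses the standard fact that a finite convex function on $\mathbb R^n$ which vanishes on a subspace is invariant under translation by that subspace.

**Lemma 5** *Let $r$ be as above, with $k\ge2$. There are $c>0$ and a nonnegative function $\eta(u)=o(\|u\|^k)$ such that, for all $u$ near $0$,*

$$\operatorname{dist}(u\mid M_j(r))^j\le c\,r(u)+\eta(u)\qquad(2\le j\le k).$$

*If $r$ vanishes on $M_k(r)$, one may take $\eta=0$.*

*Proof* Write $M_j=M_j(r)$ and choose subspaces $W_j$ with $M_{j-1}=W_j\oplus M_j$. Decompose $u=u_2+\dots+u_k+u_\infty$ with $u_j\in W_j$ and $u_\infty\in M_k$. For $\epsilon>0$ put

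$$\Delta_\epsilon u=\sum_{j=2}^k\epsilon^{1/j}u_j+\epsilon^{1/k}u_\infty,\qquad r_\epsilon(u)=\epsilon^{-1}r(\Delta_\epsilon u),\qquad\sigma(u)=\sum_{j=2}^k\|u_j\|^j.$$

For $w\in M_{j-1}$ we have $r(tw)=O(t^j)$. Bounding $r(\Delta_\epsilon u)$ by convexity in terms of its $k$ components, we see that $r_\epsilon(u)$ stays bounded as $\epsilon\downarrow0$, for each $u$.

Let $P$ be the Taylor polynomial of $r$ of degree $k$ at $0$. On bounded sets $\|\Delta_\epsilon u\|=O(\epsilon^{1/k})$, so $r_\epsilon-\epsilon^{-1}P\circ\Delta_\epsilon\to0$ uniformly there. Grouping monomials by weight gives a finite sum

$$\epsilon^{-1}P(\Delta_\epsilon u)=\sum_\omega\epsilon^{\omega-1}P_\omega(u).$$

Boundedness forces $P_\omega=0$ for $\omega<1$. Hence $r_\epsilon$ converges, uniformly on bounded sets, to the polynomial $Q=P_1$. This polynomial is nonnegative and convex, and $Q\circ\Delta_\epsilon=\epsilon Q$.

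The zero set of $Q$ is convex and contains $0$. Since $Q$ is a polynomial, this set contains the line spanned by each of its points, and so is a subspace. It is invariant under $\Delta_\epsilon$. It is therefore the sum of its intersections with the eigenspaces $W_2,\dots,W_{k-1}$ and $W_k\oplus M_k$. On the eigenspace with eigenvalue $\epsilon^{1/j}$ we have $Q(u)=\lim_{t\downarrow0}t^{-j}r(tu)$, which vanishes exactly when $u\in M_j$. Thus the zero set of $Q$ is $M_k$. By homogeneity and compactness, there is a $c_0>0$ with

$$Q(u)=Q(u-u_\infty)\ge2c_0\,\sigma(u).$$

For $u\ne0$ put $\epsilon=\sigma(u)+\|u_\infty\|^k$. The points $\Delta_\epsilon^{-1}u$ lie in a fixed bounded set, so

$$r(u)=\epsilon\,r_\epsilon(\Delta_\epsilon^{-1}u)=Q(u)+o(\epsilon)\qquad(u\to0).$$

Consequently, for small $u$,

$$c_0\,\sigma(u)\le r(u)+o(1)\|u_\infty\|^k. \tag{11}$$

When $\sigma(u)\le1$ we have $\operatorname{dist}(u\mid M_j)\le\sum_{l=2}^j\|u_l\|\le k\,\sigma(u)^{1/j}$, and the first assertion follows. If $r$ vanishes on $M_k$, apply (11) to $u-u_\infty$, which has the same values of $r$ and $\sigma$ as $u$. □

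For the rest of this subsection, $h\colon\mathbb R^n\to\mathbb R^m$ is $C^k$ and

$$C=\{y\mid\langle c^i,y\rangle\le\beta_i,\ i\in J\}$$

with $J$ finite. The functions $g_i=\langle c^i,h(\cdot)\rangle-\beta_i$ are convex. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. So $f$ lies between two positive multiples of $\max_i\max\{g_i,0\}$.

Fix $x\in\Sigma$ and let $I=\{i\mid g_i(x)=0\}$. For $i\in I$ put

$$a_i=\nabla g_i(x),\qquad r_i(u)=g_i(x+u)-\langle a_i,u\rangle,\qquad M_{ij}=M_j(r_i).$$

For $p=1,\dots,k$, define polyhedral cones $L_p=L_p(x)$ and index sets $I_p$ by

$$\begin{aligned}
L_1&=\{d\mid\langle a_i,d\rangle\le0\ \ \forall\,i\in I\},\\
I_p&=\{i\in I\mid\langle a_i,d\rangle=0\ \ \forall\,d\in L_p\},\\
L_p&=L_1\cap\bigcap\{M_{ij}\mid j\ge2,\ s\ge1,\ sj\le p,\ i\in I_s\}.
\end{aligned} \tag{12}$$

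The last line involves only $s\le p/2$, so the recursion is well defined. The cones decrease and the index sets increase. If $p\ge3$ is odd and $p=sj$, then $j$ is odd and $M_{ij}=M_{i,j-1}$. Hence

$$L_p=L_{p-1}\qquad\text{for odd }p\ge3. \tag{13}$$

**Proposition 1** *In the setting just described, the following hold.*

1. *There is a nonnegative function $\eta(u)=o(\|u\|^k)$ such that, for $p=1,\dots,k$,*
$$\operatorname{dist}(u\mid L_p)=O\big((f(x+u)+\eta(u))^{1/p}\big)\qquad(u\to0).$$
*If each $r_i$ vanishes on $M_{ik}$, one may take $\eta=0$.*
2. *For every real $q\in[1,k]$, $\ T^q(x)=L_{\lfloor q\rfloor}(x)$.*

*Proof* 1. Let $\eta$ be the sum of the remainders that Lemma 5 provides for the $r_i$, with $\eta=0$ if $k=1$. Put $e=f(x+u)+\eta(u)$, so that $e\le1$ for small $u$. Since $\langle a_i,u\rangle\le g_i(x+u)\le O(e)$, Hoffman's theorem gives the case $p=1$.

Let $p\ge2$ and assume the estimate for all smaller indices. If $j\ge2$, $sj\le p$ and $i\in I_s$, then $a_i$ vanishes on $L_s$, and so

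$$r_i(u)=g_i(x+u)-\langle a_i,u\rangle\le O(e)+\|a_i\|\operatorname{dist}(u\mid L_s)=O(e^{1/s}).$$

By Lemma 5, $\operatorname{dist}(u\mid M_{ij})=O(e^{1/(sj)})=O(e^{1/p})$. Hoffman's theorem, applied to the linear system defining $L_p$, completes the induction.

2. Put $\bar p=\lfloor q\rfloor$. Let $d\in T^q(x)$, with $t_\nu$ and $d_\nu$ as in Definition 1. Part 1 gives $\operatorname{dist}(t_\nu d_\nu\mid L_{\bar p})=o(t_\nu)$, so $d\in L_{\bar p}$.

For the converse it suffices to treat $d\in\operatorname{ri}L_{\bar p}$, because $T^q(x)$ is closed. Choose $d_p\in\operatorname{ri}L_p$ for $1\le p\le\bar p$, with $d_{\bar p}=d$. Then $\langle a_i,d_p\rangle<0$ for $i\in I\setminus I_p$. Choose $\theta\in(0,1)$ with $(\bar p+1)^\theta>q$, and put

$$\mu_p=\Big(\frac{\bar p+1}{p+1}\Big)^\theta\quad(0\le p\le\bar p),\qquad u(t)=\sum_{p=1}^{\bar p}t^{\mu_p}d_p.$$

The exponents decrease strictly from $\mu_0>q$ to $\mu_{\bar p}=1$. Thus $u(t)/t\to d$ as $t\downarrow0$.

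Fix $i\in I$. Since $r_i$ is convex and nonnegative,

$$g_i(x+u(t))\le\sum_{p=1}^{\bar p}e_p(t),\qquad e_p(t)=t^{\mu_p}\langle a_i,d_p\rangle+r_i(\bar p\,t^{\mu_p}d_p).$$

Let $s$ be the least index in $\{1,\dots,\bar p\}$ with $i\in I_s$, and let $s=\bar p+1$ if there is none. For $p<s$, the linear term is negative and $r_i(u)=o(\|u\|)$. Hence $e_p(t)\le-ct^{\mu_p}$ for some $c>0$ and all small $t$.

For $p\ge s$, the linear term vanishes, and $d_p\in M_{ij}$ with $j=\lfloor p/s\rfloor$. If $j<k$, then $e_p(t)=O(t^{(j+1)\mu_p})$. Since $p+1\le(j+1)s$,

$$(j+1)\mu_p\ge(j+1)^{1-\theta}\mu_{s-1}>\mu_{s-1},$$

and so $e_p(t)=o(t^{\mu_{s-1}})$. If $j=k$, then $s=1$ and $p=\bar p=q=k$, and $e_p(t)=o(t^q)$ by the definition of $M_{ik}$.

If $s\ge2$, the negative term $e_{s-1}(t)$ therefore dominates all terms with $p\ge s$, and $g_i(x+u(t))<0$ for small $t$. If $s=1$, every term is $o(t^q)$. The constraints outside $I$ remain strictly satisfied. Hence $f(x+u(t))=o(t^q)$, and $d\in T^q(x)$. □

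The first part of the next theorem is Li's theorem [10] when $q=1$. For $q=2$ it should be compared with [2].

**Theorem 2** *Let $C\subset\mathbb R^m$ be polyhedral and let $h\colon\mathbb R^n\to\mathbb R^m$ be a $C^k$ mapping satisfying (2).*

1. *For $1\le q\le k$, the inclusion (1) has a local error bound of order $q$ at $\bar x\in\Sigma$ if and only if $T_\Sigma(x)=L_{\lfloor q\rfloor}(x)$ for all $x\in\Sigma$ near $\bar x$.*
2. *In that case it also has one of order $q'$, where $q'$ is the largest of the numbers $1,2,4,6,\dots$ not exceeding $q$. In particular, if $h$ is $C^\infty$ and a local error bound of some order holds at $\bar x$, then there is a least such order, and it is $1$ or even.*
3. *Let $h$ be analytic, and fix any $x\in\Sigma$. The sequence $L_1(x),L_2(x),\dots$ is constant from some first index $q^*$ on. At each point of $\Sigma$, a local error bound of order $q$ holds if and only if $q\ge q^*$. In particular, $q^*$ does not depend on $x$.*

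*Proof* 1. Polyhedra are amenable. Combine Lemma 3, Part 2 of Theorem 1, and Proposition 1.

2. By (13), $L_{\lfloor q\rfloor}(x)=L_{q'}(x)$ for all $x\in\Sigma$. Apply Part 1.

3. Each $L_p$ is the intersection of $L_{p-1}$ with a subspace, so the dimension drops whenever $L_p\ne L_{p-1}$. Hence $q^*$ exists.

We show that $L_{q^*}=T_\Sigma(x)$. Let $d\in\operatorname{ri}L_{q^*}$. For $i\in I\setminus I_{q^*}$ we have $\langle a_i,d\rangle<0$. For $i\in I_{q^*}$ we have $\langle a_i,d\rangle=0$ and $d\in L_{q^*j}\subset M_{ij}$ for all $j\ge2$, so $g_i(x+td)\equiv0$ by analyticity. Thus $x+td\in\Sigma$ for small $t>0$, and $L_{q^*}\subset T_\Sigma(x)$. The reverse inclusion follows from Lemma 1 and Proposition 1.

Take $k\ge q^*$ so large that $M_{ik}=\bigcap_jM_{ij}$ for all $i\in I$. By analyticity, $r_i$ vanishes on $M_{ik}$. Part 1 of Proposition 1 now gives

$$\operatorname{dist}(u\mid T_\Sigma(x))=O\big(f(x+u)^{1/q^*}\big).$$

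Every $x^*\in N_\Sigma(x)$ satisfies $\langle x^*,u\rangle\le\|x^*\|\operatorname{dist}(u\mid T_\Sigma(x))$, so $\mathrm{ACQ}_{q^*}$ holds at $x$. By Part 4 of Theorem 1, a local error bound of order $q^*$, and hence of each larger order, holds at every point of $\Sigma$.

Conversely, suppose that a local error bound of order $q$ holds at some point. By Lemma 1 and Part 4 of Theorem 1, one holds at $x$. Then $L_{\lfloor q\rfloor}=T_\Sigma(x)=L_{q^*}$ by Part 1, and so $q\ge q^*$. □

*Remark 4* The bound of [22] can be recovered from (12). Let the $g_i$ be polynomials of degree at most $d$. If $L_p\ne L_{p-1}$, then $p=sj$, where $j\le d$ and $s$ is the index at which some constraint first enters $I_s$. Moreover $s=1$ or $L_s\ne L_{s-1}$, so the factorization can be continued. Each step uses a new constraint and a new drop in dimension. Hence $q^*\le d^{\min\{|J|,n\}}$.

*Example 1* Consider the system

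$$x_1^4\le0,\qquad x_2^2+x_3^6-x_1\le0,\qquad x_3^2-x_2\le0$$

at $x=0$. Here $L_1=\{d\mid d_1,d_2\ge0\}$ and $I_1=\{1\}$. The cones change three times:

$$L_4=\{d\mid d_1=0,\ d_2\ge0\},\qquad L_8=\{d\mid d_1=d_2=0\},\qquad L_{16}=\{0\}.$$

The best Hölder exponent is therefore $1/16$. The general bound in Remark 4 gives $1/216$.

### 3.2 The Abadie CQ of order two in the semidefinite case

Let $C=\mathbb S^m_+$ be the positive semidefinite cone in the space $\mathbb S^m$ of symmetric matrices, with the trace inner product. Let $h\colon\mathbb R^n\to\mathbb S^m$ be $C^2$ and satisfy (2). For $x\in\Sigma$, let $Z$ be an element of maximal rank of the cone

$$\{Z\succeq0\mid h(x)Z=0,\ h'(x)^*Z=0\}.$$

The calculation below uses the Schur complement reduction that is familiar from second-order optimality conditions [3].

**Proposition 2** *For $1\le q<2$ we have $T^q(x)=T^1(x)$, and*

$$T^2(x)=\{d\mid h'(x)d\in T_C(h(x)),\ \ (h'(x)d)Z=0,\ \ \langle Z,h''(x)[d,d]\rangle=0\}. \tag{14}$$

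*Proof* The assertions are trivial if $h(x)\succ0$. Otherwise choose an orthonormal basis in which $h(x)=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succ0$; the first block may be empty. Let $K$ be the semidefinite cone of the second block, and let $S(u)=h_{22}-h_{21}h_{11}^{-1}h_{12}$, evaluated at $x+u$. The matrix $h(x+u)$ is congruent to $\operatorname{diag}(h_{11},S(u))$ through a matrix that tends to the identity. So $f(x+u)$ lies between two positive multiples of $\operatorname{dist}(S(u)\mid K)$ for small $u$. We have

$$S(u)=Au+B(u)+o(\|u\|^2),$$

where $Au=(h'(x)u)_{22}$ and

$$B(u)=\tfrac12(h''(x)[u,u])_{22}-(h'(x)u)_{21}\Lambda^{-1}(h'(x)u)_{12}.$$

Both summands of $B(u)$ are negative semidefinite, the first by (2). Also $Z=\operatorname{diag}(0,W)$, where $W$ has maximal rank in $K\cap\operatorname{Nul}(A^*)$.

The expansion shows that $T^1(x)=A^{-1}K$ and that $f(x+td)=O(t^2)$ for $d\in T^1(x)$. Since $T^q(x)\subset T^1(x)$, the first assertion follows.

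Let $d\in T^1(x)$. We show that $d\in T^2(x)$ if and only if $\langle W,B(d)\rangle=0$. If $d\in T^2(x)$, then $\langle W,S(t_\nu d_\nu)\rangle\ge-o(t_\nu^2)$. Since $A^*W=0$, this gives $\langle W,B(d)\rangle\ge0$, and hence equality.

Conversely, let $\langle W,B(d)\rangle=0$, so that $B(d)W=0$. The range of each element of $K\cap\operatorname{Nul}(A^*)$ lies in the range of $W$. Thus $B(d)$ is orthogonal to this cone and belongs to its dual cone, which is the closure of $K+\operatorname{Ran}(A)$. Given $\epsilon>0$, choose $w$ with $\operatorname{dist}(Aw+B(d)\mid K)<\epsilon$. Then

$$S(td+t^2w)=tAd+t^2(Aw+B(d))+o(t^2)$$

is within $\epsilon t^2$ of $K$ for small $t>0$. A diagonal choice of $\epsilon$ and $t$ gives $d\in T^2(x)$.

Finally, $\langle W,B(d)\rangle=0$ holds exactly when $\langle Z,h''(x)[d,d]\rangle=0$ and $(h'(x)d)_{12}W=0$. The remaining block equation $(Ad)W=0$ is automatic, because $Ad\in K$ and $\langle W,Ad\rangle=0$. This gives (14). □

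**Theorem 3** *Let $C=\mathbb S^m_+$, let $h\colon\mathbb R^n\to\mathbb S^m$ be a $C^2$ mapping satisfying (2), and let $\bar x\in\Sigma$.*

1. *A local error bound of order $2$ holds at $\bar x$ if and only if $T_\Sigma(x)$ equals the cone (14) for all $x\in\Sigma$ near $\bar x$.*
2. *A local error bound of order $q<2$ at $\bar x$ implies one of order $1$.*

*Proof* The semidefinite cone is amenable [11]. Apply Lemma 3, Part 2 of Theorem 1, and Proposition 2. □

### 3.3 The role of the hypotheses

The first two examples share one construction. Put $s_0=0$ and $s_j=2^{-j}$ for $j\ge1$. On $\mathbb R^2$ define

$$\ell_j(s,t)=2s_js-s_j^2-t,\qquad\phi_k=\sum_{j\ge0}2^{-j^2}\max\{\ell_j,0\}^k\quad(k=1,2,\dots).$$

Each $\phi_k$ is convex, with zero set $\Sigma=\{x\mid\ell_j(x)\le0\ \forall\,j\}$.

At every $x\in\Sigma$, the cone $N_\Sigma(x)$ is generated by the gradients of the active $\ell_j$. Near a point with $t>0$, only finitely many constraints matter. Near a point with $t=0$ and $s<0$, only $\ell_0$ matters. At the remaining point $0$, the normal cone is generated by $\nabla\ell_0$, because $\Sigma\supset\{t\ge s^2\}$. Since $\ell_j\le(2^{j^2}\phi_k)^{1/k}$, each $x^*\in N_\Sigma(x)$ admits a $\kappa$ with

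$$\langle x^*,z-x\rangle\le\kappa\,\phi_k(z)^{1/k}\qquad\forall\,z. \tag{15}$$

On the other hand, for $j\ge1$ let $z_j=(s_j,\tfrac34s_j^2)$. Then $\ell_i(z_j)=\tfrac14s_j^2-(s_i-s_j)^2$, which is positive only for $i=j$. Hence

$$z_j\to0,\qquad\operatorname{dist}(z_j\mid\Sigma)\ge4^{-j}/8,\qquad\phi_k(z_j)\le2^{-j^2}. \tag{16}$$

*Example 2* (Smoothness) Take $C=\mathbb R_-$ and $h=\phi_k$. This function is $C^{k-1}$, and its derivative of order $k-1$ is locally Lipschitz. By (15), $\mathrm{ACQ}_k$ holds on all of $\Sigma$. By (16), there is no local error bound of any order at $0$. So for $q=k$, the smoothness in Theorem 1 cannot be lowered to $C^{k-1,1}$.

*Example 3* (Amenability) Let $C\subset\mathbb R^3$ be the epigraph of $\phi_1$, and let $h(x)=(x,0)$. Since $\phi_1$ is Lipschitz, $f$ lies between two positive multiples of $\phi_1$. By (15), $\mathrm{ACQ}_q$ holds on $\Sigma$ for every $q$. For $q>1$ one can even take $\kappa=1$ in (6) for all $x$ and $x^*$, by decreasing $\delta$; this uniformity is the counterpart of (5). Nevertheless, by (16), there is no local error bound of any order at $0$.

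*Example 4* (Analyticity) Let $\psi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $\mathbb R_-$ and is positive elsewhere. The system $-t\le0$, $\psi(s^2-t)\le0$ has solution set $\{t\ge s^2\}$. It satisfies $\mathrm{ACQ}_1$, and hence every $\mathrm{ACQ}_q$, at $0$. At the points $(s,0)$ the residual is $\psi(s^2)$, which is smaller than every power of $s$, while the distance to the solution set is of order $s^2$. So Part 4 of Theorem 1 fails for $C^\infty$ mappings.

*Example 5* (Dimension) Let $X=L^2(0,1)$, $0<\theta<1$, and $a(s)=s^{\theta-1/2}$. Consider the two convex quadratic inequalities

$$g_1(x)=\int_0^1s^2x(s)^2\,ds\le0,\qquad g_2(x)=\|x\|^2-\langle a,x\rangle\le0.$$

Here $\Sigma=\{0\}$, and $f=\max\{g_1,g_2\}$ for the maximum norm on $\mathbb R^2$. Splitting the integral at $\delta\in(0,1]$ and using the Cauchy–Schwarz inequality gives

$$\langle a,x\rangle\le c\big(\delta^\theta\|x\|+\delta^{\theta-1}g_1(x)^{1/2}\big).$$

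For $x\ne0$, the choice $\delta=g_1(x)^{1/2}/\|x\|$ yields $\|x\|^2\le f(x)+2c\|x\|^{1-\theta}f(x)^{\theta/2}$. So a local error bound of order $2+2/\theta$ holds at $0$.

This order is the least one. If $x$ equals $a$ on $(0,\delta)$ and vanishes elsewhere, then

$$g_2(x)=0,\qquad\|x\|^2=\frac{\delta^{2\theta}}{2\theta},\qquad g_1(x)=\frac{\delta^{2\theta+2}}{2\theta+2}.$$

Thus every real number greater than $4$ occurs as a least order in the setting of Theorem 1, and Part 2 of Theorem 2 does not extend to Hilbert spaces.
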